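# A worst-case optimal multipoint resolvent formula for eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipoint perturbation theory approximates the resolvent and the spectral projections of a Hamiltonian from those of several reference Hamiltonians. The formula of Dusson, Garrigue and Stamm leaves its weights free and assumes that a certain operator is invertible. We select the weights by a semidefinite program, which also yields a rate $\rho$. If one of the perturbations is smaller than the reciprocal of a bound $\gamma$ on the target resolvent, invertibility is automatic, and the truncation of degree $\ell+1$ in the reference resolvents has error at most $\gamma\rho^{\ell+1}$. If all of them are that small, no polynomial of this degree does better in the worst case. The worst case is over Hamiltonians with the same resolvent bound, the perturbations being repeated with infinite multiplicity and both signs. For spectral projections, the upper and lower bounds match up to a dilation of the perturbations by a factor 2. We deduce the optimal convergence order for every configuration of reference points.

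## 1. Introduction

In quantum physics and in many other fields, an eigenvalue problem has to be solved for many Hamiltonians
$$H(G):=H^0+G,$$
where $H^0$ is fixed and $G$ varies. Standard perturbation theory [5] starts from one solved problem $H(G_1)$. Using products of at most $\ell+1$ resolvents, it approximates a spectral projection $P(G)$ with an error of order $\ell+1$ in $G-G_1$.

Dusson, Garrigue and Stamm [2] showed how to use $n$ solved problems $H(G_1),\dots,H(G_n)$ together. Under an invertibility hypothesis, they write the resolvent of $H(G)$ as a weighted mean of the known resolvents times a correction. When $G$ lies in the affine hull of the $G_j$'s, their main bound has order $\ell+2$ for even $\ell$. A remark in their proof gives order $2(\ell+1)$ for another truncation. These orders do not grow with $n$, the best weights are not determined, and no lower bound is proved.

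We address these three points. To $G,G_1,\dots,G_n$ we attach a number $\rho$, defined by a convex problem for an $n\times n$ matrix, and we prove the following.

- If one $G_j$ is in the perturbative ball around $G$, defined in Section 2, a multipoint formula holds without invertibility hypothesis, and its truncations have error at most a constant times $\rho^{\ell+1}$. The enclosed spectrum may be degenerate.
- If all the $G_j$'s are in this ball, the resolvent bound is exactly optimal, for every $\ell$, in the worst-case sense of Theorem 3.7.
- For $G_j=G+\varepsilon V_j$ with fixed distinct $V_j\ne0$, the optimal order in $\varepsilon$ is $\nu(\ell+1)$. Here $\nu$ is the least degree of a polynomial vanishing at every $G_j$ but not at $G$.

One has $\nu=n$ on a line, and $\nu\sim(d!\,n)^{1/d}$ for many generic points in dimension $d$. When $\nu=2$ we gain no order over the remark in [2], and we show that none can be gained.

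Other approaches are based on subspaces. Reduced bases built from $\ell$ derivatives at one point have order $\ell+1$ [3, 10]. Snapshot spaces for one parameter, which correspond to $\ell=0$, are analyzed by polynomial interpolation in [4]. Linear combinations of known inverses are used as preconditioners in [11].

The algebraic identity behind our formula is that of [2], without normalization of the weights. The positivity condition and the duality argument adapt Agler's method for Pick interpolation, and our explicit weights use the Drury–Arveson kernel; see [1] for both. The lower bound follows the principle, familiar from convex optimization [7], that one step of a method moves by one site along a chain.

Section 2 fixes the setting and recalls the result of [2]. Section 3 states the main results. Section 4 gives explicit weights and the first terms, and Section 5 treats examples. The proofs are gathered in Section 6.

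## 2. Mathematical setting

### 2.1. Hamiltonians and norms

Let $\mathcal H$ be a separable complex Hilbert space, with scalar product antilinear on the left, and let $H^0\ge0$ be self-adjoint. Fix $\mu>0$ and $\kappa\in[0,1]$. As in [2], set
$$\Lambda:=(H^0+\mu)^{\kappa/2},\qquad \|A\|_e:=\|\Lambda A\Lambda\|,\qquad \|V\|_a:=\|\Lambda^{-1}V\Lambda^{-1}\|.$$
The perturbations $G,G_1,\dots,G_n$ are symmetric and infinitesimally $H^0$-form bounded, and the Hamiltonians are form sums. We assume that their norms $\|\cdot\|_a$ are finite, which is automatic for $\kappa=1$, and that the $G_j$'s are distinct. We write
$$V_j:=G_j-G,\qquad R:=(z-H(G))^{-1},\qquad R_j:=(z-H(G_j))^{-1}.$$

### 2.2. Resolvents and density matrices

**Assumption 2.1.** The compact set $\mathcal C\subset\mathbb C$ avoids the spectra of $H(G)$ and of the $H(G_j)$'s, and $\gamma\ge\max_{z\in\mathcal C}\|R\|_e$.

The scaled perturbations are the bounded self-adjoint operators
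$$x_j:=\gamma\,\Lambda^{-1}V_j\Lambda^{-1},\qquad \boldsymbol x:=(x_1,\dots,x_n).$$
We say that $G_j$ is in the *perturbative ball* if $\|x_j\|<1$. The constant $\gamma$ can be obtained from the data: if $\|V_i\|_a\max_{\mathcal C}\|R_i\|_e<1/2$, then $\gamma=2\max_{\mathcal C}\|R_i\|_e$ is valid and gives $\|x_i\|<1$.

When $\mathcal C$ is a positively oriented simple contour, of length $|\mathcal C|$, the density matrices are
$$P(G):=\frac1{2\pi i}\oint_{\mathcal C}R\,dz,\qquad P_j:=P(G_j).$$
Their ranks are arbitrary. If $\mathcal C$ encloses a single eigenvalue $\lambda_j$ of each $H(G_j)$, we denote by $K_{ij}$ the inverse of $\lambda_i-H(G_j)$ on $\operatorname{Ran}(1-P_j)$, extended by zero, and we set $K_j:=K_{jj}$.

### 2.3. The known multipoint bound

For $\beta\in\mathbb R^n$ with $s_\beta:=\sum_j\beta_j\neq0$, define
$$\delta_{\beta,G}:=\max_{i,j}\sqrt{|\beta_i\beta_j|}\,\|G_i-G_j\|_a,\qquad \delta_\beta:=|1-s_\beta|,\qquad \delta_W:=\Big\|G-\sum_j\beta_jG_j\Big\|_a.$$
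For a non-degenerate eigenvalue that stays isolated on the convex hull of the $G_j$'s, and for small values of these parameters, [2, Theorem 3.1 and Corollary 3.6] give an approximation $\mathbb D_\ell$ such that
$$\|P(G)-\mathbb D_\ell\|_e\le C\big(\delta_{\beta,G}^{\ell+1+\xi_\ell}+\delta_\beta^{\ell+1}+\delta_W^{\ell+1}\big). \tag{1}$$
Here $\xi_\ell=1$ for even $\ell$ and $\xi_\ell=0$ for odd $\ell$, and $\mathbb D_\ell$ is a contour integral of products of at most $\ell+1$ resolvents. The remark mentioned in the introduction bounds the error of another truncation, $\widetilde{\mathbb D}_\ell$, by $C(\delta_{\beta,G}^2+\delta_\beta+\delta_W)^{\ell+1}$.

## 3. Main results

### 3.1. Resolvent formula

Let $\mathbf 1:=(1,\dots,1)^T$.

**Definition 3.1.** A positive semidefinite matrix $\Gamma\in\mathbb C^{n\times n}$, with *weights* $\alpha:=\Gamma\mathbf 1$, is *admissible* if
$$\big[\Gamma_{ij}(1-x_ix_j)-\alpha_i\overline{\alpha_j}\big]_{i,j=1}^n\ge0\quad\text{on }\mathcal H^n. \tag{2}$$
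With $s_\alpha:=\sum_j\alpha_j$, the *multipoint rate* is
$$\rho=\rho(\boldsymbol x):=\min_{\Gamma\text{ admissible}}\sqrt{1-s_\alpha}.$$

Lemma 6.1 shows that $s_\alpha\in[0,1]$ and that the minimum is attained. The weights of a minimizer are called optimal.

**Theorem 3.2 (Multipoint resolvent formula).** *Let Assumption 2.1 hold, and suppose that $\min_j\|x_j\|<1$. Then $\rho\le\min_j\|x_j\|<1$. For optimal weights $\alpha$ and $z\in\mathcal C$, define*
$$L_z:=\sum_{j=1}^n\alpha_jR_j,\qquad E_z:=1-s_\alpha-\sum_{j=1}^n\alpha_jV_jR_j.$$
*Then $\|\Lambda^{-1}E_z\Lambda\|\le\rho$, and*
$$\boxed{(z-H(G))^{-1}=L_z(1-E_z)^{-1}=\sum_{k\ge0}L_zE_z^k.}\tag{3}$$
*For every $\ell\ge0$,*
$$\Big\|(z-H(G))^{-1}-\sum_{k=0}^{\ell}L_zE_z^k\Big\|_e\le\gamma\,\rho^{\ell+1}. \tag{4}$$
*The bound on $E_z$, (3) and (4) also hold for the weights of any admissible matrix with $s_\alpha>0$, with $\sqrt{1-s_\alpha}$ in place of $\rho$.*

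**Remark 3.3 (Normalization).** In [2] the coefficients of the resolvents are divided by their sum. Here they are not, and the optimal ones sum to $1-\rho^2$.

**Remark 3.4 (Convexity).** By a Schur complement, (2) is a linear matrix inequality in $\Gamma$, so maximizing $s_\alpha$ is a semidefinite program. The same weights serve for all $z\in\mathcal C$ and all $\ell$. Adding a reference point never increases $\rho$, since $\Gamma$ can be padded with zeros.

### 3.2. Perturbation bound

When $\mathcal C$ is a contour, set
$$\mathbb Q_\ell:=\frac1{2\pi i}\oint_{\mathcal C}\sum_{k=0}^\ell L_zE_z^k\,dz.$$
Like $\mathbb D_\ell$, it involves products of at most $\ell+1$ resolvents.

**Corollary 3.5 (Multipoint perturbation bound).** *Under the hypotheses of Theorem 3.2,*
$$\|P(G)-\mathbb Q_\ell\|_e\le\frac{|\mathcal C|\,\gamma}{2\pi}\,\rho^{\ell+1}. \tag{5}$$

The rate is controlled by the three parameters of [2], for all choices of their weights at once.

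**Proposition 3.6.** *Under Assumption 2.1, let $\beta\in\mathbb R^n$ with $s_\beta\ne0$, and set $\bar G:=s_\beta^{-1}\sum_j\beta_jG_j$. Then*
$$\rho\le13\,\frac{\sum_j|\beta_j|}{|s_\beta|}\Big(\frac{n^2\gamma^2}{s_\beta^2}\,\delta_{\beta,G}^2+\gamma\|\bar G\|_a\,\delta_\beta+\gamma\,\delta_W\Big).$$

Hence (5) implies a bound of the form (1) with $2\ell+2$ in place of $\ell+1+\xi_\ell$.

### 3.3. Optimality

To state the lower bound, we repeat the perturbations with infinite multiplicity and both signs:
$$\widetilde{\mathcal H}:=\mathcal H\otimes\ell^2\otimes\mathbb C^2,\qquad \tilde x:=x\otimes1\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
This preserves the norms of all linear combinations. It also preserves the admissible matrices, and hence $\rho$, because $\tilde x_i\tilde x_j=x_ix_j\otimes1\otimes1$.

We call *coefficient* any operator $a\otimes1\otimes m$, with $a$ bounded on $\mathcal H$ and $m\in\mathbb C^{2\times2}$. Scalars and products of the $\tilde x_j$'s are coefficients.

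**Theorem 3.7 (Lower bounds).** *Let $x_1,\dots,x_n$ be distinct self-adjoint operators of norm less than $1$, and let $0<r<\rho(\boldsymbol x)$.*

*(i) There is a self-adjoint $H$ on $\widetilde{\mathcal H}$ with $H^2=1$ and the following property. For every $\ell\ge0$, let $F$ be a linear combination of products made of coefficients and of at most $\ell+1$ factors $(H+\tilde x_j)^{-1}$. Then*
$$\|H^{-1}-F\|\ge r^{\ell+1}.$$

*(ii) There is a self-adjoint $H$ on $\widetilde{\mathcal H}$ with spectrum $\{-1,0,1\}$ and the following properties. For every self-adjoint $x$ with $\|x\|<1$, zero is a simple eigenvalue of $H+\tilde x$, at distance at least $1-\|x\|$ from the rest of the spectrum. Let $\psi$ be a unit vector in $\operatorname{Ker}H$, and let $P_j,K_j$ be the projection and the pseudo-inverse of $H+\tilde x_j$ at zero. For every $\ell\ge0$, let $\mathcal V_\ell$ be spanned by the ranges of all products made of coefficients, of at least one factor $P_j$, and of at most $\ell$ factors $K_j$. Then*
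$$\operatorname{dist}(\psi,\mathcal V_\ell)\ge r^{\ell+1}.$$

These examples fit Section 2 with $\kappa=0$, $H^0=H+1$, $G=-1$ and $V_j=\tilde x_j$.

In (i), take $z=0$ and $\gamma=1$, and let $r\to\rho$. Together with (4), this shows that **the best worst-case error of a resolvent formula of degree $\ell+1$ is exactly $\rho^{\ell+1}$**. This remains true if the coefficients are chosen with full knowledge of $H$.

In (ii), suppose that $\max_j\|x_j\|<1/2$ and take $\mathcal C=\{|z|=1/2\}$. On this contour,
$$R_j=z^{-1}P_j+\sum_{q\ge0}(-z)^qK_j^{q+1}. \tag{6}$$
The integral of a product of coefficients and $k+1$ resolvents is therefore a sum of products with at least one projection and exactly $k$ pseudo-inverses. So every contour formula of degree $\ell+1$, including $\mathbb D_\ell$ and $\mathbb Q_\ell$, has its range in $\mathcal V_\ell$. The same is true of any Rayleigh–Ritz approximation built from these ranges. The worst-case error of all these methods is thus at least $\rho(\boldsymbol x)^{\ell+1}$, while (5) with $\gamma=2$ gives the upper bound $\rho(2\boldsymbol x)^{\ell+1}$.

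### 3.4. The optimal order

Assume that the $x_j$'s are distinct and nonzero. Let $\nu$ be the least degree of a real polynomial on $\operatorname{Span}_{\mathbb R}(x_j)$ that vanishes at every $x_j$ and not at $0$. Then $1\le\nu\le n$, and $\nu\ge2$ exactly when $G$ is in the affine hull of the $G_j$'s.

**Theorem 3.8 (Optimal order).** *Let the $x_j$'s be distinct and nonzero.*

*(i) There are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$c\,\varepsilon^\nu\le\rho(\varepsilon\boldsymbol x)\le C\varepsilon^\nu.$$
*For the reference points $G+\varepsilon V_j$, the errors (4) and (5) are therefore $O(\varepsilon^{\nu(\ell+1)})$. No formula covered by Theorem 3.7 has a higher worst-case order.*

*(ii) Let $F$ be a linear combination, with fixed scalar coefficients, of integrals $\oint R_{j_0}V_{i_1}R_{j_1}\cdots V_{i_k}R_{j_k}\,dz$ with $k\le\ell$, taken around the target eigenvalue and evaluated at $V_j=\varepsilon\tilde x_j$. There is a bounded Hamiltonian on $\widetilde{\mathcal H}$ with an isolated non-degenerate ground state, whose projection $P$ satisfies $\|P-F\|\neq o(\varepsilon^{\nu(\ell+1)})$.*

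## 4. Explicit computation of the weights and of the first terms

### 4.1. Weights from a linear system

Condition (2) involves operators on $\mathcal H$ and can be expensive to handle. For parametrized Hamiltonians, an $n\times n$ linear system gives weights that are optimal up to a constant in the rate.

**Proposition 4.1.** *Let $x_j=\sum_{a=1}^dt_{ja}b_a$, with self-adjoint $b_a$ satisfying $\sum_ab_a^2\le1$, and with $t_j\in\mathbb R^d$ of Euclidean norm $|t_j|<1$. Then the system*
$$\sum_{j=1}^n\frac{\alpha_j}{1-t_i\cdot t_j}=1,\qquad 1\le i\le n, \tag{7}$$
*has a unique solution. It is the weight vector of an admissible matrix, and $s_\alpha>0$. If moreover the $b_a$'s are linearly independent and all $|t_j|\le1/2$, then*
$$\rho\le\sqrt{1-s_\alpha}\le C\rho,$$
*where $C$ depends only on $n$ and on the $b_a$'s.*

### 4.2. First terms and complexity

We have $\mathbb Q_0=\sum_j\alpha_jP_j$. In the non-degenerate case, [2, Proposition 4.1] states that $\frac1{2\pi i}\oint R_iAR_j\,dz=P_iAK_{ij}+K_{ji}AP_j$. This gives
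$$\mathbb Q_1=(2-s_\alpha)\sum_j\alpha_jP_j-\sum_{i,j}\alpha_i\alpha_j\big(P_iV_jK_{ij}+K_{ji}V_jP_j\big).$$
On the affine hull this double sum has order $2\nu\ge4$, whereas (1) reaches order 4 with the triple sum $\mathbb D_2$.

By Horner's rule, applying the truncation in (4) to a vector takes $\ell+1$ rounds of $n$ independent linear solves. Our optimality statements concern the number of rounds, not the total number of solves.

## 5. Examples

### 5.1. Lines and trajectories

**Proposition 5.1.** *(i) Let $x_j=t_jb$ with $\|b\|=1$ and distinct real $t_j$, $0<|t_j|<1$. Then $\rho=\prod_j|t_j|$, and optimal weights are*
$$\alpha_j=(1-t_j^2)\prod_{i\ne j}\frac{t_i(1-t_it_j)}{t_i-t_j}.$$

*(ii) Let $x(\cdot)$ be a $C^n$ curve of bounded self-adjoint operators with $x(0)=0$ and $x'(0)\neq0$. Let $x_j=x(\varepsilon\tau_j)$, with fixed distinct $\tau_j\ne0$. Then $c\,\varepsilon^n\le\rho\le C\varepsilon^n$ for small $\varepsilon>0$.*

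Extrapolation from $n$ previous steps of a regular trajectory therefore has optimal order $n(\ell+1)$, even if the $G_j$'s are affinely independent.

### 5.2. Generic points and comparison to reduced bases

Let $G,G_1,\dots,G_n$ be generic in an affine space of dimension $d$. Polynomials of degree at most $k$ form a space of dimension $\binom{k+d}{d}$, on which generic evaluations have maximal rank. Hence $\nu$ is the least $k$ with $\binom{k+d}{d}>n$.

One could instead collect the derivatives of the eigenvector up to order $\ell$ at all the reference points. This can give a lower order.

**Proposition 5.2.** *There is an affine family $(H(t))_{t\in\mathbb R^d}$ of bounded Hamiltonians, with an isolated non-degenerate ground state $\psi_t$ for $|t|<1$, having the following property. Suppose that a polynomial of degree $q$ vanishes at $t_1,\dots,t_n$ together with its derivatives of order at most $\ell$, and does not vanish at $0$. Then, for small $\varepsilon>0$,*
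$$\operatorname{dist}\Big(\psi_0,\ \operatorname{Span}\big\{\partial^m\psi_t|_{t=\varepsilon t_j}:\ |m|\le\ell,\ 1\le j\le n\big\}\Big)\ge c\,\varepsilon^q.$$

Take six generic points in the plane, so that $\nu=3$. As in Nagata's classical example [6], the product of the six conics through five of the points has degree 12 and multiplicity 5 at each point. For $\ell=4$ we obtain the following orders.

| Method | Order |
|---|---|
| Standard perturbation theory | 5 |
| Bound of [2] for $\mathbb D_4$ | 6 |
| Bound of [2] for $\widetilde{\mathbb D}_4$ | 10 |
| Derivatives up to order 4 at all six points | at most 12 in the worst case |
| $\mathbb Q_4$ | 15, which is optimal |

## 6. Proofs

A *state* will mean a map $\phi(x)=\langle u,xu\rangle$ with $\|u\|=1$. States separate self-adjoint operators, so they span the dual of any finite-dimensional real space of such operators.

### 6.1. Admissible matrices

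Write $\Gamma_{ij}=\langle g_i,g_j\rangle$ with $g_j\in\mathbb C^n$. Then $s_\alpha=|\sum_jg_j|^2$, and (2) says that for all $y_1,\dots,y_n\in\mathcal H$,
$$\Big\|\sum_jg_j\otimes x_jy_j\Big\|^2+\Big\|\sum_j\overline{\alpha_j}y_j\Big\|^2\le\Big\|\sum_jg_j\otimes y_j\Big\|^2. \tag{8}$$

**Lemma 6.1.** *The admissible matrices form a compact set containing $0$, on which $0\le s_\alpha\le1$. For $k\ge1$ and any states $\phi_1,\dots,\phi_k$, their weights satisfy*
$$\Big|\sum_j\alpha_j\phi_1(x_j)\cdots\phi_k(x_j)\Big|\le\sqrt{1-s_\alpha}. \tag{9}$$
*If all $\|x_j\|<1$, then $\rho\ge\prod_j|\phi(x_j)|$ for every state $\phi$.*

*Proof.* Take $y_j=c_ju$ in (8), with $c_j\in\mathbb R$, and project the first term onto $\mathbb C^n\otimes u$. This gives
$$\Big|\sum_jc_j\phi(x_j)g_j\Big|^2+\Big|\sum_jc_j\alpha_j\Big|^2\le\Big|\sum_jc_jg_j\Big|^2. \tag{10}$$
For $c_j=1$ we get $|\sum_j\phi(x_j)g_j|^2\le s_\alpha-s_\alpha^2$, so $s_\alpha\in[0,1]$. By induction,
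$$\Big|\sum_j\phi_1(x_j)\cdots\phi_k(x_j)g_j\Big|^2\le s_\alpha-s_\alpha^2\le1-s_\alpha,$$
and one more use of (10) gives (9).

For $i\ne j$, the set of $u$ with $\langle u,(x_i-x_j)u\rangle\ne0$ is open and dense. Hence some state $\phi$ takes distinct values at the $x_j$'s. We have $|\sum_j\phi(x_j)^kg_j|\le1$ for $0\le k<n$, and inverting the Vandermonde matrix bounds the $g_j$'s. The admissible set is thus bounded. It is also closed and contains $0$.

For the last claim, set $\tau_j:=\phi(x_j)$, which we may assume nonzero, and $h(\zeta):=1-\sum_j\alpha_j(1-\tau_j\zeta)^{-1}$. Summing (10) with $c_j=\tau_j^k$ over $k\ge1$ yields
$$\frac1{2\pi}\int_0^{2\pi}|h(e^{it})|^2dt=(1-s_\alpha)^2+\sum_{k\ge1}\Big|\sum_j\alpha_j\tau_j^k\Big|^2\le(1-s_\alpha)^2+s_\alpha-s_\alpha^2=1-s_\alpha.$$
The function $h(\zeta)\prod_j\frac{1-\tau_j\zeta}{\tau_j-\zeta}$ is holomorphic on $|\zeta|\ge1$, has modulus $|h|$ on the unit circle, and equals $\prod_j\tau_j$ at infinity. So the left-hand side is at least $\prod_j\tau_j^2$. ∎

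### 6.2. Main formula

*Proof of Theorem 3.2 and Corollary 3.5.* If $\|x_i\|<1$, the matrix whose only nonzero entry is $\Gamma_{ii}=1-\|x_i\|^2$ is admissible. Hence $\rho\le\|x_i\|$.

Let $\Gamma$ be admissible. Set $X:=\gamma^{-1}\Lambda R\Lambda$, which is a contraction, and $Y_j:=1+\Lambda^{-1}V_jR_j\Lambda$. The resolvent identities $R_j-R=RV_jR_j=R_jV_jR$ give
$$\Lambda R_j\Lambda=\gamma XY_j,\qquad Y_j=1+Y_jx_jX.$$
With $\widehat E:=\Lambda^{-1}E_z\Lambda=1-\sum_j\alpha_jY_j$, the first relation implies
$$\Lambda L_z\Lambda=\gamma X(1-\widehat E). \tag{11}$$

Fix $u\in\mathcal H$, and set $y_j:=Y_j^*u$ and $v:=\sum_j\overline{\alpha_j}y_j$. The second relation gives $y_j-u=X^*x_jy_j$. By $\|X\|\le1$ and (8),
$$\Big\|\sum_jg_j\otimes(y_j-u)\Big\|^2\le\Big\|\sum_jg_j\otimes x_jy_j\Big\|^2\le\Big\|\sum_jg_j\otimes y_j\Big\|^2-\|v\|^2.$$
Since $\sum_i\Gamma_{ij}=\overline{\alpha_j}$, the left-hand side equals
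$$\Big\|\sum_jg_j\otimes y_j\Big\|^2-2\operatorname{Re}\langle u,v\rangle+s_\alpha\|u\|^2.$$
Therefore $\|\widehat E^*u\|^2=\|u-v\|^2\le(1-s_\alpha)\|u\|^2$, that is, $\|\widehat E\|\le\sqrt{1-s_\alpha}$.

If $s_\alpha>0$, the Neumann series converges and (11) gives (3). By (11) again,
$$\Lambda\Big(R-\sum_{k=0}^\ell L_zE_z^k\Big)\Lambda=\gamma X\widehat E^{\ell+1}.$$
This proves (4), and integration over $\mathcal C$ proves (5). ∎

### 6.3. Duality

Let $\mathcal K:=\mathcal H\otimes\ell^2$. We keep the notation $x_j$ for the diagonal action of $x_j$ on any direct sum of copies of $\mathcal H$. A countable direct sum of copies of $\mathcal K$ is identified with $\mathcal K$, compatibly with this action.

**Lemma 6.2.** *Under the hypotheses of Theorem 3.7, there are a unitary $U$ on $\mathcal K$, a rank-one orthogonal projection $p=|w\rangle\langle w|$ and nonzero vectors $y_j\in\mathcal K$ such that*
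$$U(1-p+rp)\,y_j=x_jy_j,\qquad 1\le j\le n. \tag{12}$$

*Proof.* Pair Hermitian $n\times n$ matrices by $(\Gamma,M):=\sum_{i,j}\Gamma_{ij}M_{ij}$. For $u\in\mathcal K$ and $y\in\mathcal K^n$, define
$$M(u,y)_{ij}:=\langle y_i,u\rangle+\langle u,y_j\rangle-\langle y_i,y_j\rangle+\langle x_iy_i,x_jy_j\rangle.$$
The set $\mathcal S:=\{M(u,y)-N:\ \|u\|\le1,\ y\in\mathcal K^n,\ N\ge0\}$ contains $0$. It is convex, as one sees by forming weighted direct sums of the vectors.

We claim that every element of the polar $\mathcal S^\circ:=\{\Gamma:(\Gamma,M)\le1\text{ for all }M\in\mathcal S\}$ is admissible. Varying $N$ shows that $\Gamma\ge0$. With $v:=\sum_j\overline{\alpha_j}y_j$ and $q(y):=\sum_{i,j}\Gamma_{ij}\langle y_i,(1-x_ix_j)y_j\rangle$, we have
$$(\Gamma,M(u,y))=2\operatorname{Re}\langle u,v\rangle-q(y)\le1.$$
If $v\ne0$, rescale $y$ so that $\|v\|=1$ and take $u=v$, to get $q(y)\ge\|v\|^2$. If $v=0$, rescaling gives $q(y)\ge0$. This is (2).

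By Lemma 6.1, $\mathcal S^\circ$ is bounded. By the bipolar theorem, $\overline{\mathcal S}=\mathcal S^{\circ\circ}$ is then a neighborhood of $0$. Moreover $(\Gamma,\mathbf 1\mathbf 1^T)=s_\alpha\le1-\rho^2$ on $\mathcal S^\circ$, and $\rho<1$, so $(1-\rho^2)^{-1}\mathbf 1\mathbf 1^T\in\overline{\mathcal S}$. Since $r<\rho$, the matrix $(1-r^2)^{-1}\mathbf 1\mathbf 1^T$ is interior to $\overline{\mathcal S}$. By convexity in finite dimension, it belongs to $\mathcal S$. We have found $u,y$ with
$$\|u\|\le1,\qquad M(u,y)\ge(1-r^2)^{-1}\mathbf 1\mathbf 1^T.$$
The diagonal entries show that $y_j\ne0$.

Let $p$ be a rank-one orthogonal projection with $pu=u$, and set $J:=1-p+rp$. For $c\in\mathbb C^n$, write $f:=\sum_jc_jy_j$ and $\tau:=\sum_jc_j$. Testing the matrix inequality on $c$ gives
$$\Big\|\sum_jc_jx_jy_j\Big\|^2\ge\|f\|^2-2|\tau|\,\|pf\|+\frac{|\tau|^2}{1-r^2}\ge\|f\|^2-(1-r^2)\|pf\|^2=\|Jf\|^2.$$
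Hence there is a contraction $X$ on $\mathcal K$ with $Xx_jy_j=Jy_j$ for all $j$.

By Schäffer's form of the Sz.-Nagy dilation [9], there is a unitary $\widehat X$ on $\mathcal K_-\oplus\mathcal K\oplus\mathcal K_+$, where $\mathcal K_\pm$ are countable sums of copies of $\mathcal K$, that is block lower triangular with middle diagonal block $X$. Extend $p$ by zero, and thus $J$ by the identity. The operator $J-\widehat Xx_j$ is block lower triangular. Its middle diagonal block annihilates $y_j$, and its last one is invertible because $\|x_j\|<1$. So its kernel contains a vector $(0,y_j,y_j^+)$. These vectors and $U:=\widehat X^*$ satisfy (12). ∎

### 6.4. Lower bounds

*Proof of Theorem 3.7.* Take $U,p,w,y_j$ from Lemma 6.2. We construct an operator on a chain whose entries decay like $r^k$, while all the reference resolvents only couple neighboring sites.

**Step 1: a symbol.** For $|\zeta|<1/r$, set
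$$\theta(\zeta):=\frac{r-\zeta}{1-r\zeta}=r-(1-r^2)\sum_{k\ge1}r^{k-1}\zeta^k,\qquad B(\zeta):=U\big(1-p+\theta(\zeta)p\big).$$
The operator $N_j:=U-x_j$ is invertible. Equation (12) reads $y_j=(1-r)\langle w,y_j\rangle N_j^{-1}Uw$. As $y_j\neq0$, it follows that $\langle w,N_j^{-1}Uw\rangle=(1-r)^{-1}$. Thus $Q_j:=UpN_j^{-1}$ satisfies $Q_j^2=(1-r)^{-1}Q_j$. Moreover,
$$(B(\zeta)-x_j)N_j^{-1}=1-\frac{(1-r)(1+\zeta)}{1-r\zeta}\,Q_j.$$
Multiplying on the right by $\zeta-\frac{1-r}{1+r}(1+\zeta)Q_j$ cancels the terms in $Q_j$ and leaves $\zeta$. So there are bounded operators $C_j,C_j'$ on $\mathcal K$ with
$$(B(\zeta)-x_j)(\zeta C_j+C_j')=\zeta. \tag{13}$$

**Step 2: the chain.** Let $I=\mathbb Z$ or $I=\mathbb N=\{0,1,\dots\}$. Let $(e_k)$ be the canonical basis of $\ell^2(I)$, and let $(Tf)_k:=f_{k+1}$. In both cases $TT^*=1$. It follows that $(r-T)(r-T^*)=(1-rT)(1-rT^*)$, so $\theta(T)\theta(T)^*=1$. On $\mathcal K\otimes\ell^2(I)$ define
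$$B:=U(1-p)\otimes1+Up\otimes\theta(T),\qquad M_j:=C_j\otimes1+C_j'\otimes T^*.$$
Then $BB^*=1$. Substituting $T$ for $\zeta$ in (13) and multiplying on the right by $T^*$ gives
$$(B-x_j)M_j=1.$$
On $\mathcal K\otimes\ell^2(I)\otimes\mathbb C^2\cong\widetilde{\mathcal H}$, set
$$H:=-\begin{pmatrix}0&B^*\\B&0\end{pmatrix},\qquad\text{so that}\qquad H+\tilde x=-\begin{pmatrix}0&(B-x)^*\\B-x&0\end{pmatrix}.$$
We say that an operator has *width* $m$ if its blocks between sites $i,k\in I$ vanish for $|i-k|>m$. Widths add under products. Coefficients have width $0$, and $M_j,M_j^*$ have width $1$.

**Step 3: proof of (i).** Take $I=\mathbb Z$. Then $B$ is unitary, $H^2=1$ and $M_j=(B-x_j)^{-1}$. Hence $(H+\tilde x_j)^{-1}$ has width $1$, and $F$ has width $\ell+1$. Consider the unit vectors
$$f:=\sqrt{1-r^2}\sum_{k\ge0}r^k\,w\otimes e_{\ell+2+k},\qquad g:=\sqrt{1-r^2}\sum_{i\ge0}r^i\,Uw\otimes e_{-i}.$$
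Their supports are at distance $\ell+2$, so $\langle(0,g),F(f,0)\rangle=0$. On the other hand,
$$\langle(0,g),H^{-1}(f,0)\rangle=-\langle g,Bf\rangle=(1-r^2)^2\sum_{i,k\ge0}r^{\ell+1+2i+2k}=r^{\ell+1}. \tag{14}$$

**Step 4: proof of (ii).** Take $I=\mathbb N$. The kernel of $B$ is spanned by the unit vector
$$f_0:=\sqrt{1-r^2}\sum_{k\ge0}r^k\,w\otimes e_k.$$
For $\|x\|<1$ we have $B-x=B(1-B^*x)$, so $B-x$ has a one-dimensional kernel. Also $(B-x)(B-x)^*\ge(1-\|x\|)^2$. Together with $BB^*=1$ and the block form of $H+\tilde x$, this proves the spectral claims, with $\psi=(f_0,0)$.

Since $Te_0=0$, equation (12) shows that $\operatorname{Ker}(B-x_j)$ is spanned by $y_j\otimes e_0$. Let $\pi_j$ be the orthogonal projection onto this kernel. Then
$$P_j=\begin{pmatrix}\pi_j&0\\0&0\end{pmatrix},\qquad K_j=\begin{pmatrix}0&(1-\pi_j)M_j\\M_j^*(1-\pi_j)&0\end{pmatrix}.$$
So $P_j$ has width $0$ and its range is supported at site $0$, while $K_j$ has width $1$. Every vector of $\mathcal V_\ell$ is therefore supported in $\{0,\dots,\ell\}$. The part of $\psi$ outside these sites has norm $r^{\ell+1}$. ∎

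The construction also allows us to bound $\rho$ from above with arbitrary trial weights.

**Lemma 6.3.** *If all $\|x_j\|<1$, then for every $\beta\in\mathbb C^n$,*
$$\rho\le\sup_X\Big\|1-\sum_j\beta_j(1-x_jX)^{-1}\Big\|,$$
*where $X$ ranges over the contractions of $\mathcal K$.*

*Proof.* We may assume $\rho>0$. For $0<r<\rho$, use Step 3 with $\ell=0$. By (14), $\|B^*-\sum_j\beta_jM_j\|\ge r$. Since $M_j=B^*(1-x_jB^*)^{-1}$, the choice $X=B^*$ shows that the supremum is at least $r$. ∎

### 6.5. Proof of Proposition 3.6

Set $\omega_j:=\beta_j/s_\beta$, $A:=\sum_j|\omega_j|\ge1$ and $\bar x:=\sum_j\omega_jx_j$. Let $I_0:=\{j:\|x_j\|\le1/2\}$. Apply Remark 3.4 and Lemma 6.3 to this subfamily, and expand the inverses to first order:
$$\rho\le\Big|1-\sum_{I_0}\omega_j\Big|+\Big\|\sum_{I_0}\omega_jx_j\Big\|+2\sum_{I_0}|\omega_j|\|x_j\|^2\le\|\bar x\|+6\sum_{j=1}^n|\omega_j|\|x_j\|^2.$$
The first inequality is trivial if $I_0$ is empty. The second uses $\sum_j\omega_j=1$ and $1+t\le6t^2$ for $t\ge1/2$.

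By the Cauchy–Schwarz inequality, $\|x_j-\bar x\|^2\le A\sum_i|\omega_i|\|x_i-x_j\|^2$. Hence
$$\sum_j|\omega_j|\|x_j\|^2\le2A\big(\|\bar x\|^2+n^2\gamma^2s_\beta^{-2}\delta_{\beta,G}^2\big).$$
If $\|\bar x\|\le1$, we obtain $\rho\le13A(\|\bar x\|+n^2\gamma^2s_\beta^{-2}\delta_{\beta,G}^2)$. Otherwise the same bound follows from $\rho\le1$. Finally,
$$\|\bar x\|=\gamma\|G-\bar G\|_a\le\gamma(\delta_W+\delta_\beta\|\bar G\|_a).\qquad∎$$

### 6.6. Proof of Theorem 3.8

(i) A polynomial of degree less than $\nu$ that vanishes at all the $x_j$'s vanishes at $0$. By linear algebra, there is $\beta\in\mathbb R^n$ with $f(0)=\sum_j\beta_jf(x_j)$ for every polynomial $f$ of degree less than $\nu$. Applying this to the matrix elements of $x\mapsto(xX)^k$, for $k<\nu$, gives
$$1-\sum_j\beta_j(1-\varepsilon x_jX)^{-1}=-\sum_j\beta_j(\varepsilon x_jX)^\nu(1-\varepsilon x_jX)^{-1}.$$
Lemma 6.3 then yields the upper bound.

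For the lower bound, let $f=1+\sum_{k=1}^\nu f_k$ vanish at the $x_j$'s, with $f_k$ homogeneous of degree $k$. Each $f_k$ is a linear combination of products of $k$ states. Let $\alpha$ be optimal for $\varepsilon\boldsymbol x$, with $\varepsilon\le1$. Using (9) and $1-s_\alpha=\rho(\varepsilon\boldsymbol x)^2\le\rho(\varepsilon\boldsymbol x)$,
$$1=1-\sum_j\alpha_jf(x_j)=1-s_\alpha-\sum_{k=1}^\nu\varepsilon^{-k}\sum_j\alpha_jf_k(\varepsilon x_j)\le C\varepsilon^{-\nu}\rho(\varepsilon\boldsymbol x).$$

(ii) Let $H$ be bounded and self-adjoint, with $0$ as an isolated simple eigenvalue, projection $P$ and pseudo-inverse $K$. Expand $R_j=\sum_qR(\varepsilon\tilde x_jR)^q$, and use the Laurent series (6) for $R$. For small $\varepsilon$ this gives
$$P-F=\sum_{q\ge0}\varepsilon^q\Phi_q(P,K),$$
where $\Phi_q$ is a noncommutative polynomial in $P$, $K$ and the $\tilde x_j$'s, with scalar coefficients independent of $H$.

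Suppose that the claim is false. Then $\Phi_q(P,K)=0$ for $q\le\nu(\ell+1)$, for every rank-one $P$ and every $K$ that is negative and invertible on $\operatorname{Ran}(1-P)$. Such $K$ form a nonempty open set of self-adjoint operators on $\operatorname{Ran}(1-P)$. Being polynomial in $K$, these $\Phi_q$ vanish for all self-adjoint $K$ on that space.

For $H$ with spectrum $\{-1,0,1\}$, integration over $|z|=1/2$ gives $\|\Phi_q\|\le C^{q+1}$, with $C$ independent of $H$. Hence $\|P-F\|=O(\varepsilon^{\nu(\ell+1)+1})$ uniformly over these $H$. But Theorem 3.7(ii), applied to $\varepsilon\boldsymbol x$ with $r=\rho(\varepsilon\boldsymbol x)/2$, provides such an $H$ with $\|P-F\|\ge(c\varepsilon^\nu/2)^{\ell+1}$. This is a contradiction for small $\varepsilon$. ∎

### 6.7. Proof of Proposition 4.1

Let $\mathcal F:=\bigoplus_{k\ge0}(\mathbb C^d)^{\otimes k}$, with vacuum vector $\psi_0$, and let $S_tf:=t\otimes f$, so that $\|S_t\|=|t|$. For $|t|<1$, set
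$$Y(t):=(1-S_t)^{-1},\qquad\psi_t:=Y(t)\psi_0=\sum_{k\ge0}t^{\otimes k}.$$
Every polynomial in $t$ has the form $\langle f,\psi_t\rangle$, so the $\psi_{t_j}$'s are linearly independent. Their Gram matrix $\Pi_{ij}=(1-t_i\cdot t_j)^{-1}$ is thus positive definite. Hence (7) has the unique solution $\alpha=\Pi^{-1}\mathbf 1$, and $s_\alpha>0$.

The matrix $\Gamma_{ij}:=\alpha_i\Pi_{ij}\alpha_j$ is positive semidefinite, and $\Gamma\mathbf 1=\alpha$. Since $\sum_ab_a^2\le1$,
$$\Big\|\sum_jx_jy_j\Big\|^2=\Big\|\sum_ab_a\sum_jt_{ja}y_j\Big\|^2\le\sum_a\Big\|\sum_jt_{ja}y_j\Big\|^2,$$
that is, $[t_i\cdot t_j-x_ix_j]\ge0$. By the Schur product theorem, its entrywise product with $\Gamma$ is positive. This product is the matrix in (2), so $\Gamma$ is admissible.

For the last claim, note that (7) is the system of normal equations for projecting $\psi_0$ onto the span of the $\psi_{t_j}$'s. If $\alpha^*$ denotes optimal weights, we therefore have
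$$\sqrt{1-s_\alpha}=\Big\|\psi_0-\sum_j\alpha_j\psi_{t_j}\Big\|\le\Big\|\psi_0-\sum_j\alpha_j^*\psi_{t_j}\Big\|. \tag{15}$$
Set $t_0:=0$ and $\Delta_j(t):=S_{t-t_j}Y(t_j)$. Iterating $Y(t)=Y(t_j)+Y(t)\Delta_j(t)$ gives Newton's formula
$$Y(t)=\sum_{k=0}^nY(t_k)\Delta_{k-1}(t)\cdots\Delta_0(t)+Y(t)\Delta_n(t)\cdots\Delta_0(t).$$
The last term vanishes at $t_0,\dots,t_n$. In (15) we may thus replace $\psi_t$ by a polynomial of degree at most $n$. Its coefficients are bounded in terms of $n$ and $d$, because $|t_j|\le1/2$.

The constant monomial contributes $1-s_{\alpha^*}=\rho^2\le\rho$. Each coordinate of $t$ is a fixed linear combination of states evaluated at $\sum_at_ab_a$. By (9), every other monomial therefore contributes at most $C\rho$. ∎

### 6.8. Proofs of the examples

*Proof of Proposition 5.1.* (i) With the stated weights, partial fractions give
$$\prod_jt_j\frac{t_j-\zeta}{1-t_j\zeta}=1-\sum_j\frac{\alpha_j}{1-t_j\zeta}.$$
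At $\zeta=t_i$ this is (7), and at $\zeta=0$ it gives $1-s_\alpha=\prod_jt_j^2$. So $\rho\le\prod_j|t_j|$ by Proposition 4.1. The reverse inequality follows from Lemma 6.1, since $\sup_\phi|\phi(b)|=1$.

(ii) Let $\beta_j$ be the Lagrange weights for evaluating at $0$ from the points $\tau_j$. The first $n$ derivatives of $\tau\mapsto(1-x(\tau)X)^{-1}$ are bounded near $0$, uniformly over contractions $X$. Taylor's formula and Lemma 6.3 give $\rho\le C\varepsilon^n$. The lower bound follows from Lemma 6.1, with a state such that $\phi(x'(0))\ne0$. ∎

*Proof of Proposition 5.2.* On $\mathcal F$, set $H(t):=-|\psi_0\rangle\langle\psi_0|-S_t-S_t^*$. From $S_t\psi_t=\psi_t-\psi_0$ and $S_t^*\psi_t=|t|^2\psi_t$ we get
$$H(t)\psi_t=-(1+|t|^2)\psi_t.$$
The operator $H(t)$ is a rank-one perturbation of an operator of norm at most $2|t|<1+|t|^2$. Hence $\psi_t$ is its isolated non-degenerate ground state.

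Let $f$ be the given polynomial. Write $f(t/\varepsilon)=\langle f_\varepsilon,\psi_t\rangle$, with $\|f_\varepsilon\|\le C\varepsilon^{-q}$. Then $f_\varepsilon$ is orthogonal to the span in the statement, whereas $\langle f_\varepsilon,\psi_0\rangle=f(0)\neq0$. ∎

## 7. Conclusion

When all reference points lie in the perturbative ball, the best worst-case accuracy of a multipoint resolvent expansion of degree $\ell+1$, in the sense of Theorem 3.7, is $\gamma\rho^{\ell+1}$. One set of weights attains it for every $\ell$. The optimal order is $\nu(\ell+1)$, for density matrices as well as for resolvents.

Two questions remain. Our non-asymptotic bounds for density matrices differ by a dilation factor 2. Our lower bounds also do not cover reference points outside the perturbative ball, which may be useful if a spectral gap is known on a larger set.
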